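# INFERENCE OF UNIONS OF REGULAR PATTERNS WITH ERASING AND NONERASING VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *regular pattern* is a string of constants and distinct variables. We allow *erasing* variables, which may be replaced by the empty string, together with *nonerasing* ones. Uemura proved that single languages of such patterns are polynomial time inferable from positive examples if there are at least three constants. We extend this to unions of at most $k\le 3$ languages over at least $2k+1$ constants, and for $k=1$ to every alphabet. We then show that for each $k\ge4$ and at least six constants, polynomial time inference is impossible unless P = NP.

*Key words and phrases.* Inductive inference, Unions of pattern languages, Minimal language, NP-hardness.

## 1 Introduction.

A *pattern* describes the set of strings that result when its variables are replaced by strings of constants. Angluin[2] introduced pattern languages with nonempty replacements and showed that they can be identified from positive examples in the sense of Gold[6]. Shinohara[11, 12] gave polynomial time learners for *regular* patterns, in which no variable is repeated, under both erasing and nonerasing substitutions. Uemura[13] admitted both kinds of variables in one pattern. His main theorem says that the resulting class $\mathcal{RPL}$ is polynomial time inferable when the alphabet satisfies $\sharp\Sigma\ge3$.

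Efficient learning of unions was developed by Arimura, Shinohara and Otsuki[4]. Their method requires *compactness*: a pattern language contained in a union of $k$ pattern languages must be contained in one of them. With only one kind of variable, compactness holds for every $k$ once the alphabet is large enough. See Arimura and Shinohara[3], Sato, Mukouchi and Zheng[10], and Uemura and Sato[15]. With both kinds it fails for $k=2$ over every alphabet, because $L(ayb)=L(ab)\cup L(azb)$ for an erasing $y$ and a nonerasing $z$. Uemura and Sato[14] noted that these unions are inferable but that no efficient algorithm had been found. We know of no later solution.

Let $\mathcal{RPL}^k$ be the class of unions of at most $k$ languages of $\mathcal{RPL}$. We prove the following (Theorem 4.8).

- $\mathcal{RPL}^1$ is polynomial time inferable over every alphabet.
- For $k=2,3$, the class $\mathcal{RPL}^k$ is polynomial time inferable if $\sharp\Sigma\ge2k+1$.
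- For $k\ge4$ and $\sharp\Sigma\ge6$, it is not polynomial time inferable unless P = NP.

Thus, if P ≠ NP, three is the exact limit over every alphabet with at least seven constants. As in [13], polynomial time learners are required to be consistent and conservative. Unions over the remaining small alphabets are left open.

We first represent patterns by subcubes of Boolean cubes. Next we show that the points missed by one pattern form a *nested* set, and that a union of two subcubes can be minimized efficiently relative to such a set. This replaces compactness when $k\le3$. Finally we show that the points missed by two patterns can encode an arbitrary table, which gives hardness when $k\ge4$.

## 2 Regular patterns and their frames.

### 2.1 Unions of pattern languages.

Fix a finite alphabet $\Sigma$ of constants. Each occurrence of $y$ in a pattern denotes a new erasing variable, and each occurrence of $z$ a new nonerasing one. The language $L(p)$ is obtained by replacing erasing variables by strings of $\Sigma^*$ and nonerasing ones by strings of $\Sigma^+$. A *block* is a maximal nonempty substring of constants. Unless stated otherwise, every maximal run of variables has the form $y$ or $z^t$, which is no loss of generality. For a set $P$ of patterns, $L(P)=\bigcup_{p\in P}L(p)$.

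Let $\diamond$ be a new symbol and $\Gamma=\Sigma\cup\{\diamond\}$. We define $\hat L(p)$ and $\hat L(P)$ in the same way, with replacements over $\Gamma$. Then $L(P)=\hat L(P)\cap\Sigma^*$. Since only variables produce $\diamond$,

$$\hat L(P)\text{ is closed under replacing an occurrence of }\diamond\text{ by a string of }\Gamma^+.\tag{1}$$

We write $Q\le P$, $Q<P$ and $Q\equiv P$ when $\hat L(Q)$ is contained in, properly contained in and equal to $\hat L(P)$, respectively.

A deterministic automaton for $\hat L(p)$ can be built in polynomial time. It checks the constant prefix, alternately counts nonerasing variables and searches for the leftmost occurrence of the next block, and checks the constant suffix. Hence the above relations are decidable in polynomial time for sets of boundedly many patterns.

The next lemma is essentially known ([10], [13, Lemma 3.1]). We include a proof.

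**Lemma 2.1.** Let $u,v\in\Gamma^*$ and $u\diamond v\notin\hat L(p)$. Then $uav\in\hat L(p)$ for at most two constants $a$. If there are two, they are matched with positions of the same block of $p$.

*Proof.* The displayed $a$ cannot be produced by a variable, so it is matched with a constant of $p$. For two such constants we may write $p=p'arbp''$, with $u\in\hat L(p'ar)$ and $v\in\hat L(rbp'')$.

Suppose $r=r_1\xi r_2$ with $\xi$ a variable. Then $u$ has a prefix in $\hat L(p'ar_1)$ and $v$ has a suffix in $\hat L(r_2bp'')$. Letting $\xi$ produce the rest of $u\diamond v$ gives a contradiction. So $r$ is constant.

For three such constants, $p$ has a constant substring $arbr'c$. The string $u$ ends with both $ar$ and $rbr'$, and $v$ begins with both $r'c$ and $rbr'$. Thus the $(|r'|+1)$-th symbol of $rbr'$ is both $a$ and $c$, a contradiction. □

For $\sharp\Sigma=2$, call a string *weak* if it is $c^id^j$ with $c\ne d$ and $\min(i,j)=1$. A pattern is *normal* if no block between two variables is weak. Between two variables, replacing $c^id$ by $c^iyd$ preserves $L(p)$, since the first $d$ after an occurrence of $c^i$ is immediately preceded by $c^i$. The same holds for $cd^j$ and $cyd^j$. So every language of $\mathcal{RPL}^1$ has a normal pattern. Compare the normal form for erasing patterns in Nessel and Lange[8].

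**Theorem 2.2.** $L(Q)\subseteq L(P)$ implies $Q\le P$ in each of the following cases:

(a) $\sharp\Sigma\ge2\sharp P+1$;

(b) $\sharp\Sigma=2$ and $P=\{p\}$ with $p$ normal.

*Proof.* By (1) and induction on the number of $\diamond$'s, it suffices to find, for $u\diamond v\notin\hat L(P)$, some $w\in\Sigma^+$ with $uwv\notin\hat L(P)$. In case (a), Lemma 2.1 provides a single constant.

In case (b), suppose that neither constant works. Write $p=p'\beta p''$, where $\beta$ is the block of Lemma 2.1. The two constants are matched at different positions of $\beta$, so $p'$ and $p''$ are nonempty. Moreover, $u$ has a prefix in $\hat L(p')$ and $v$ has a suffix in $\hat L(p'')$. If a match of some $uwv$ placed $\beta$ inside $u$, the first variable of $p''$ could produce $\diamond$, giving $u\diamond v\in\hat L(p)$. Symmetrically, $\beta$ cannot be placed inside $v$. So we need only a $w$ that no occurrence of $\beta$ overlaps.

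Let $n=|\beta|$. Let the constant $c$ differ from the last symbol of $\beta$, and $d$ from the first. An occurrence overlapping $w=c^nw'd^n$ can neither end in the initial $c^n$ nor begin in the final $d^n$. In particular it lies inside $w$. Hence $w'=\varepsilon$ works unless $\beta=c^id^j$ with $c\neq d$. In that case $i,j\ge2$ by normality, and $w'=dc$ works. □

### 2.2 Frames and traces.

A *literal* in $\{0,1\}^n$ is a set $\{x\mid x_i=b\}$, and $i$ is its *coordinate*. A *cube* is a nonempty intersection of literals. The whole space is the cube $\top$. The *literals of* a cube are those containing it.

A *frame* is a string $f=\diamond^{t_0}a_1\diamond^{t_1}\cdots a_l\diamond^{t_l}$ with $a_i\in\Sigma$ and all $t_i\ne1$. Its *rank* is $\operatorname{rk}f=(l,\sum t_i)$, and ranks are ordered lexicographically. A *successor* of $f$ is a frame obtained by increasing one $t_i$, or a string obtained by inserting one constant into $a_1\cdots a_l$. Successors have larger rank.

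The *slots* of $f$ are the places with $t_i=0$. For a Boolean vector $x$ indexed by the slots, $f\langle x\rangle$ results from putting one $\diamond$ into each slot where $x$ is 1. Every string over $\Gamma$ is uniquely of the form $f\langle x\rangle$.

A pattern is the same thing as a pair $(f,B)$ of a frame and a cube. Each $\diamond$ of $f$ becomes $z$. A slot becomes $\varepsilon$, $z$ or $y$ according as $B$ fixes it to 0, fixes it to 1 or leaves it free. The rank of a string or pattern is that of its frame.

**Lemma 2.3.** (i) $f\langle x\rangle\in\hat L(f,B)$ if and only if $x\in B$. Also, $(f,B)\le P$ if and only if $f\langle x\rangle\in\hat L(P)$ for all $x\in B$.

(ii) If $f\langle x\rangle\in\hat L(e,B)$ and $e\ne f$, then $\operatorname{rk}e<\operatorname{rk}f$, and $e$ has a successor $e'$ with $|e'|\le|f|$ and $(f,\top)\le(e',\top)$.

*Proof.* (i) In a match of $f\langle x\rangle$ with $(f,B)$ no variable produces a constant, which gives the first claim. The second follows from (1).

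(ii) The constants of $e$ form a subsequence of those of $f$. If it is proper, obtain $e'$ by inserting a missing constant. Otherwise each run of $\diamond$ in $e$ is at most as long as the corresponding run in $f$, and some run, possibly empty, is shorter. Increase it to its length in $f$. □

Let $P_{<\rho}$ consist of the patterns of $P$ of rank below $\rho$. Put

$$U_f(P)=\{x\mid f\langle x\rangle\notin\hat L(P_{<\operatorname{rk}f})\},\qquad T_f(P)=\{x\in U_f(P)\mid f\langle x\rangle\in\hat L(P)\}.$$

We call $T_f(P)$ the *trace* of $P$ on $f$. By Lemma 2.3, it is the intersection of $U_f(P)$ with the union of the cubes $B$ such that $(f,B)\in P$. The same lemma gives:

**Corollary 2.4.** If $\hat L(P)$ and $\hat L(Q)$ contain the same strings of rank below $\rho$, then $P_{<\rho}\equiv Q_{<\rho}$. Moreover $U_f(P)=U_f(Q)$ for $\operatorname{rk}f\le\rho$, and $T_f(P)=T_f(Q)$ for $\operatorname{rk}f<\rho$.

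## 3 Nested sets and minimal pairs of cubes.

A set $V\subseteq\{0,1\}^n$ is *nested* if, for all $x,x'\in V$ and all $i$, at least one of $x_{\le i}x'_{>i}$ and $x'_{\le i}x_{>i}$ lies in $V$. Equivalently, for each $i$ the residuals $\{v\mid uv\in V\}$, $u\in\{0,1\}^i$, form a chain. So nested sets are closed under complement and under intersection with a cube.

**Lemma 3.1.** For any pattern $q$ and frame $f$, the set $\{x\mid f\langle x\rangle\in\hat L(q)\}$ is nested.

*Proof.* Let $uv,u'v'\in\hat L(q)$, where $u$ and $u'$ become equal when all $\diamond$'s are deleted. We show that $u'v$ or $uv'$ is in $\hat L(q)$.

Insert an erasing variable after each variable of $q$. Now every factorization of a string of $\hat L(q)$ into two parts is matched by a factorization of $q$. By symmetry we may assume $q=\alpha\gamma\beta$, with $u\in\hat L(\alpha)$, $v\in\hat L(\gamma\beta)$ and $u'\in\hat L(\alpha\gamma)$.

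If $\gamma$ contains a variable, then $\hat L(\gamma\gamma)\subseteq\hat L(\gamma)$, so $u'v\in\hat L(q)$. Otherwise write $\alpha=\alpha_0\delta$, where $\delta$ is the longest constant suffix. If $\alpha_0=\varepsilon$, then $u$ and $u'$ are constant, hence equal. If $\alpha_0\neq\varepsilon$, the assumption on $u,u'$ shows that $\delta$ is a suffix of $\delta\gamma$, say $\delta\gamma=\gamma'\delta$. The last variable of $\alpha_0$ can absorb $\gamma'$. In both cases $u'\in\hat L(\alpha)$, so $u'v\in\hat L(q)$. □

**Lemma 3.2.** Let $V$ be nested and nonempty.

(i) There is $g\in V$, called a *guide*, such that $g_{\le i}x_{>i}\in V$ for all $x\in V$ and all $i$.

(ii) If $V\subseteq B\cup C$, where the cubes $B,C$ meet each other and both meet $V$, then $V$ meets $B\cap C$.

*Proof.* (i) Choose the bits of $g$ from left to right, each time taking the larger residual.

(ii) Take $x\in V\cap B$ and $x'\in V\cap C$ at least Hamming distance. If the distance is at least 2, a cut between two differing coordinates gives a point of $V$ closer to both. It lies in $B$ or $C$, a contradiction. If the distance is 1, then $x\notin C$ and $x'\notin B$, so $B$ and $C$ fix that coordinate oppositely, again a contradiction. Hence $x=x'$. □

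Below, nested sets are given by deterministic automata. Guides, and emptiness of Boolean combinations with boundedly many cubes, are then computable in polynomial time.

**Lemma 3.3.** Let $W$ be nested. Let $\mathcal G$ be a nonempty family of cubes that all meet $W$. Assume that $\mathcal G$ is closed under passing to larger cubes and has a polynomial time membership test. Then we can find in polynomial time $I\in\mathcal G$ such that

$$B\in\mathcal G\ \text{ and }\ B\cap W\subseteq I\quad\Longrightarrow\quad I\cap W\subseteq B\subseteq I.\tag{2}$$

In particular, if some member of $\mathcal G$ does not contain $W$, then $W\not\subseteq I$.

*Proof.* Start with $I=\top$. We maintain that $I\in\mathcal G$ and that the premise of (2) implies $B\subseteq I$. Let $\Lambda$ be the set of literals $m$ with $I\cap m\in\mathcal G$ and $I\cap W\not\subseteq m$. If $B$ satisfies the premise, each literal of $B$ belongs to $\Lambda$ or contains $I\cap W$. So we are done when $\Lambda=\emptyset$.

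Otherwise let $g$ be a guide of $I\cap W$. If some literals of $\Lambda$ miss $g$, let $m$ be one of these with the least coordinate. If none does, let $m\in\Lambda$ have the greatest coordinate. Call the coordinate $i$.

Suppose $B\in\mathcal G$ and $B\cap W\subseteq I\cap m$. In the first case put $t=g_{\le i}x_{>i}$ for some $x\in B\cap W$. In the second put $t=g_{<i}x_{\ge i}$ for some $x\in(I\cap W)\setminus m$. Either way $t\in(I\cap W)\setminus m$, and $t$ satisfies all literals of $B$ at coordinates other than $i$. Since $t\notin B$, we get $B\subseteq m$. So we may replace $I$ by $I\cap m$. This happens at most $n$ times. □

Fix a nested set $U$. For a pair $R=(B_1,B_2)$ of cubes put $Z(R)=U\cap(B_1\cup B_2)$. We say that $R$ *spans* $V\subseteq U$ if every literal meeting $V$ meets $Z(R)\cap V$. Equivalently, every cube containing $Z(R)\cap V$ contains $V$.

**Theorem 3.4.** Suppose that some pairs, including $(\top,\top)$, are called *feasible*, that feasibility can be tested in polynomial time, and that:

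(F1) if $R$ is feasible and $Z(R)\subseteq Z(R')$, then $R'$ is feasible;

(F2) every feasible pair spans $U$.

Then a feasible $R$ with inclusion-minimal $Z(R)$ can be found in polynomial time.

*Proof.* We work in rounds. At the start of round $r$ we have cubes $I_h,J_h$ for $1\le h<r$. Put $U_1=U$ and

$$U_{h+1}=U_h\cap I_h\cap J_h,\qquad X_h=(U_h\cap I_h)\setminus J_h,\qquad Y_h=(U_h\cap J_h)\setminus I_h.$$

Let $\mathcal F_r$ consist of the feasible $R$ with $Z(R)\cap U_h\subseteq I_h\cup J_h$ for all $h<r$. We maintain that $\mathcal F_r\ne\emptyset$ and that, for each $h<r$, the sets $X_h,Y_h$ are nonempty and every pair of $\mathcal F_r$ spans $U_h$ and satisfies

$$X_h\subseteq B_1\subseteq I_h,\qquad Y_h\subseteq B_2\subseteq J_h\tag{3}$$

in some order of its two cubes. The order may depend on $h$.

Write $V=U_r$. For all $R\in\mathcal F_r$, the set $Z(R)\setminus V$ equals $K=\bigcup_{h<r}(X_h\cup Y_h)$. Also, a feasible $R'$ with $Z(R')\subseteq Z(R)$ is again in $\mathcal F_r$. It therefore suffices to minimize $Z(R)\cap V$ over $\mathcal F_r$.

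*Step 1: a test.* Call a pair of cubes $(I,J)$ *admissible* if it has a *witness*, that is, a pair $(B_1,B_2)\in\mathcal F_r$ with $B_1\subseteq I$ and $B_2\subseteq J$. We show how to decide this and find a witness.

An *orientation* puts $I$ on side 1 and $J$ on side 2, and puts $I_h,J_h$ on opposite sides for each $h<r$. It is *good* if each $X_h$ lies in all cubes on the side of $I_h$, and each $Y_h$ in all cubes on the side of $J_h$. Each of these inclusions involves at most two binary choices. So finding a good orientation is an instance of 2-SAT.

For a good orientation, the intersections $C_1,C_2$ of the two sides are nonempty, and

$$Z(C_1,C_2)=K\cup(V\cap(I\cup J)).$$

By (F1), either all good orientations give witnesses or none does. Conversely, by (3), any witness yields a good orientation with $B_1\subseteq C_1$ and $B_2\subseteq C_2$, and then $(C_1,C_2)$ is feasible. Thus it suffices to test one good orientation.

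A *clause* is an admissible pair $(\ell,m)$ of literals with $V\not\subseteq\ell\cup m$. If a pair of $\mathcal F_r$ misses $t\in V$, we get a clause by choosing from each of its cubes a literal that misses $t$. So if there is no clause, we return any witness of $(\top,\top)$. Assume now that there is a clause.

*Step 2: void literals.* Call a literal *void* if it is disjoint from $V$. We claim the following for $R=(B_1,B_2)\in\mathcal F_r$.

(A) If $r>1$, each cube of $R$ without a void literal meets $V$.

(B) If neither cube has a void literal, then $R$ spans $V$.

For $r=1$ use (F2). Otherwise order $R$ as in (3) for $h=r-1$. Suppose $B_1$ has no void literal. Then $B_1$ meets $J_h$, because $V\subseteq J_h$. Let $E$ be a cube meeting both $X_h$ and $V$. Lemma 3.2(ii), applied to $U_h\cap I_h\cap E\subseteq B_1\cup J_h$, shows that $B_1$ meets $V\cap E$. The same holds for $B_2$ and $Y_h$. Taking $E=\top$ gives (A). For (B), let $E$ be a literal meeting $V$. As $R$ spans $U_h$, the literal $E$ meets $X_h$, $Y_h$ or $Z(R)\cap V$. In every case it meets $Z(R)\cap V$.

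Suppose some clause has a void literal. Its witness does not span $V$, so $r>1$. If a pair of two void literals is admissible, return its witness, which misses all of $V$. Otherwise let $\mathcal G$ consist of the cubes $B$ such that $(B,\ell)$ is admissible for some void $\ell$. They all meet $V$ by (A). Lemma 3.3 with $W=V$ gives $I\in\mathcal G$ with $V\not\subseteq I$. Return a witness of $(I,\ell)$, with $\ell$ void.

This witness is minimal. Indeed, any $R'\in\mathcal F_r$ with $Z(R')\cap V\subseteq I$ fails to span $V$. By (B), one of its cubes has a void literal. The other is then in $\mathcal G$, and contains $I\cap V$ by (2).

We may now assume that no clause has a void literal. If one cube of a pair in $\mathcal F_r$ has a void literal, the other must then contain $V$. Together with (B), this shows that *every pair of $\mathcal F_r$ spans $V$*.

*Step 3: a rigid pair.* Call an admissible pair $(I,J)$ *rigid* if $V\not\subseteq I\cup J$ and every $R\in\mathcal F_r$ with $Z(R)\cap V\subseteq I\cup J$ is, in some order, a witness of it.

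Write each clause with the literal of smaller coordinate first, and call that coordinate its *start*. Let $g$ be a guide of $V$. Choose a clause $(\ell,m)$ as follows.

(α) If some clauses have a first literal missing $g$, take one of them with the least start.

(β) Otherwise take a clause with the greatest start.

Let $i$ be its start. In either case the choice implies:

(C) If $R\in\mathcal F_r$ misses some $t\in V$ with $t_{<i}=g_{<i}$, then $g$ satisfies all literals of both cubes of $R$ at coordinates below $i$.

Put $W=\{x\in V\setminus\ell\mid x_{<i}=g_{<i}\}$. Since $g$ is a guide, $W\not\subseteq m$. Let $\mathcal G$ consist of the cubes $B$ with $(B,\ell)$ admissible. Every such $B$ meets $W$. To see this, take a witness $(B_1,B_2)$ of $(B,\ell)$. It spans $V$, so there is $x\in(V\cap B_1)\setminus\ell$. Either $W\subseteq B_1$, or (C) applies and gives $g_{<i}x_{\ge i}\in B_1\cap W$. Since $m\in\mathcal G$, Lemma 3.3 yields $I\in\mathcal G$ and a point $t\in W\setminus I$.

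We claim that $(I,\ell)$ is rigid. Let $R\in\mathcal F_r$ satisfy $Z(R)\cap V\subseteq I\cup\ell$. It misses $t$, so (C) applies. We first show that one cube of $R$ lies in $\ell$.

In case (β), choose from each cube a literal missing $t$. The resulting clause starts neither before nor after $i$, so its first literal is $\ell$.

In case (α), suppose that neither cube lies in $\ell$. Then $g_{\le i}x_{>i}\in Z(R)\cap W\subseteq I$ for every $x\in Z(R)\cap V$. Let $m'$ be a literal of $I$ missing $t$. Its coordinate exceeds $i$, because $I$ meets $W$ and all points of $W$ agree up to $i$. Hence $Z(R)\cap V\subseteq m'$, although $R$ spans $V$. This is a contradiction.

So, say, $B_2\subseteq\ell$. Then $B_1\in\mathcal G$ and $B_1\cap W\subseteq I$, and (2) gives $B_1\subseteq I$. The claim follows.

*Step 4: shrinking a rigid pair.* Let $(I,J)$ be rigid. Suppose that $(I\cap m,J)$ is admissible for some literal $m$ not containing $(V\cap I)\setminus J$. Choose a literal $\ell$ of $J$ such that $W=(V\cap I)\setminus\ell$ is not contained in $m$. Let $\mathcal G$ consist of the cubes $B$ with $(I\cap B,J)$ admissible. They all meet $W$, since witnesses span $V$. Lemma 3.3 gives $I'\in\mathcal G$ with $W\not\subseteq I'$, so $I\cap I'\subsetneq I$.

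The pair $(I\cap I',J)$ is again rigid. Indeed, let $R\in\mathcal F_r$ satisfy $Z(R)\cap V\subseteq(I\cap I')\cup J$, and order it as a witness of $(I,J)$. Then $B_1\in\mathcal G$ and $B_1\cap W\subseteq I'$, whence $B_1\subseteq I'$.

Apply this operation, and the symmetric one for $J$, as long as possible. After at most $2n$ operations we reach a rigid pair, which we take as $(I_r,J_r)$. Its witnesses lie in $\mathcal F_{r+1}$, and by rigidity every pair of $\mathcal F_{r+1}$ is a witness in some order. As no operation applies, every literal of $B_1$ then contains $X_r$ and every literal of $B_2$ contains $Y_r$. This is (3) for $h=r$. Finally, $X_r$ and $Y_r$ are nonempty because a witness spans $V$.

Since $U_{r+1}\subsetneq U_r$, the intersection of all chosen cubes shrinks in each completed round. So there are at most $n+2$ rounds. □

## 4 Efficient learning of unions.

### 4.1 Inference and minimal languages.

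An inference machine for $\mathcal{RPL}^k$ reads an enumeration of a target language and outputs a set of at most $k$ patterns after each string. It must converge to a set generating the target. It is *consistent* if each hypothesis generates all strings read so far, and *conservative* if it abandons a hypothesis only on reading a string outside its language. Following [13], the class is *polynomial time inferable* if some consistent and conservative machine infers all its languages, computing each hypothesis in time polynomial in the size of the data read.

A *cover* of a nonempty finite $S\subseteq\Sigma^*$ is a set $P$ of at most $k$ patterns with $S\subseteq L(P)$. It is *reduced* if no proper subset is a cover. The *MINL problem* asks for a cover with inclusion-minimal $L(P)$. The "if" part of the next lemma is due to Angluin[2] and Arimura et al.[4].

**Lemma 4.1.** $\mathcal{RPL}^k$ is polynomial time inferable if and only if its MINL problem is solvable in polynomial time.

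*Proof.* Each string lies in only finitely many languages of $\mathcal{RPL}^1$. By Wright's theorem[16, 7], it follows that there are no infinite sequences of strings $w_0,w_1,\ldots$ and languages $L_1,L_2,\ldots\in\mathcal{RPL}^k$ with $w_0,\ldots,w_{n-1}\in L_n$ and $w_n\notin L_n$ for all $n$. So the machine that solves MINL whenever its hypothesis fails makes finitely many changes. Its last language contains the target and is minimal for a subset of the target. Hence it equals the target.

Conversely, feed $S$ to a polynomial time machine and let $P$ be its hypothesis, which is a cover. If $S\subseteq L(Q)\subsetneq L(P)$ for a cover $Q$, continue with an enumeration of $L(Q)$. The machine keeps $P$ forever, a contradiction. □

### 4.2 Unions of at most three patterns.

Let $k\le3$, and let $N$ be the greatest length of a string in $S$. All frames of a reduced cover have length at most $N$. Call a cover *special* if it consists of three distinct patterns $q,(f,B_1),(f,B_2)$ with $\operatorname{rk}q<\operatorname{rk}f$, and *ordinary* otherwise.

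A *neighbour* of $P$ is an ordinary cover whose patterns have the following forms:

- $(f,B)$, where $f$ is a frame of $P$ and, outside at most three coordinates, the literals of $B$ are exactly the literals occurring in some subfamily of the cubes that $P$ has on $f$;
- $(e,\top)$, where $|e|\le N$ and $e$ is a frame of $P$ or a successor of one.

Let $\phi_\rho(P)$ count the pairs $(f,C)$ such that $\operatorname{rk}f=\rho$ and $C$ is a cube that fixes at most three coordinates and meets $T_f(P)$. The *potential* $\Phi(P)$ is the sequence $(\phi_\rho(P))_\rho$. Two potentials are compared at the least rank where they differ.

**Lemma 4.2.** Let $P$ be an ordinary cover with no neighbour of smaller potential. Then every reduced cover $Q<P$ is special, say $Q=\{q,(f,B_1),(f,B_2)\}$, and

$$P\equiv\{q,(f,A)\},\quad(f,A)\in P,\quad\operatorname{rk}q<\operatorname{rk}f,\quad T_f(P)\ne\emptyset\tag{4}$$

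for some cube $A$.

*Proof.* Take $f^*\langle x^*\rangle\in\hat L(P)\setminus\hat L(Q)$ of least rank $\rho$. Corollary 2.4 applies, and $x^*\in T_{f^*}(P)$. We replace each $(f,B)\in Q$ by a new pattern. Since $Q$ is reduced, there is $x\in B\cap U_f(Q)$.

Suppose $\operatorname{rk}f>\rho$. As $P_{<\rho}\equiv Q_{<\rho}$, the string $f\langle x\rangle$ is generated by a pattern of $P$ whose frame $e$ has rank at least $\rho$. Replace $(f,B)$ by $(f,\top)$ if $e=f$, and otherwise by $(e',\top)$ from Lemma 2.3(ii). The new pattern has rank above $\rho$.

Suppose $\operatorname{rk}f\le\rho$. Then $U=U_f(Q)$ equals $U_f(P)$, and $\emptyset\ne B\cap U\subseteq T_f(P)$. So $f$ is a frame of $P$. If $P$ has only one cube on $f$, call it $B'$.

If $P$ has several cubes on $f$, then $U=\top$ because $P$ is ordinary, and these cubes cover $B$. Take a minimal subfamily covering $B$. By Tarsi's lemma[1], a minimal cover of a Boolean cube by $j$ subcubes fixes at most $j-1$ coordinates altogether. So the subfamily fixes at most two coordinates that are free in $B$. Its other literals are literals of $B$, since each member meets $B$. Let $B'$ be the intersection of these other literals. Then $B\subseteq B'$, and the subfamily also covers $B'$.

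In both situations $B\cap U\subseteq B'$ and $(f,B')\le P$. If $f=f^*$, intersect $B'$ further with a literal of $B$ that misses $x^*$. Replace $(f,B)$ by $(f,B')$.

Let $P'$ be the resulting set. Induction on rank and Lemma 2.3(i) give $Q\le P'$, so $P'$ is a cover. Its patterns of rank at most $\rho$ are $\le P$. Hence $P'$ and $P$ generate the same strings of rank below $\rho$. Their traces therefore agree below $\rho$, and $T_f(P')\subseteq T_f(P)$ at rank $\rho$. The complements of the at most three literals chosen to miss $x^*$ intersect in a cube that contains $x^*$ and misses $T_{f^*}(P')$. Thus $\Phi(P')<\Phi(P)$.

So $P'$ is not a neighbour, which means that it is special. Its patterns of rank above $\rho$ have the cube $\top$, so two of them cannot share a frame. Hence all three patterns have rank at most $\rho$ and have kept their frames. Therefore $Q=\{q,(f,B_1),(f,B_2)\}$ with $\operatorname{rk}q<\operatorname{rk}f\le\rho$.

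Now $P_{<\operatorname{rk}f}\equiv\{q\}$ and $T_f(P)\neq\emptyset$. Being ordinary, $P$ has exactly one cube $A$ on $f$, and $Q\le\{q,(f,A)\}\le P$. The last inclusion cannot be proper, for we have just shown that every reduced cover below $P$ has three patterns. □

**Lemma 4.3.** For $k\le3$ and $\sharp\Sigma\ge2k+1$, the following procedure solves the MINL problem in polynomial time.

> **Procedure MINL**
>
> **Input:** a nonempty finite set $S\subseteq\Sigma^*$
>
> 1. $P:=\{y\}$.
> 2. **while** $P$ has a neighbour $P'$ with $\Phi(P')<\Phi(P)$ **do** $P:=P'$.
> 3. **if** $k<3$ or no $q,f,A$ satisfy (4) **then** output $P$ and stop.
> 4. Put $U:=T_f(P)$. For $R=(B_1,B_2)$ let $P_R=\{q,(f,A\cap B_1),(f,A\cap B_2)\}$, omitting empty intersections. Call $R$ feasible if $P_R$ is a cover.
> 5. Find $R$ by Theorem 3.4 and output $P_R$.

*Proof.* Neighbours can be listed, and potentials computed, in polynomial time. A potential has at most three nonzero entries. Each is $O(N^3)$ and is located at a rank in $\{0,\ldots,N\}^2$. So there are polynomially many potentials, and the loop takes polynomial time.

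Under (4), $q$ is determined by the strings of least rank in $\hat L(P)$. Its frame is the frame of least rank in $P$, and its cube is the union of the cubes of $P$ on that frame. The only other frame with a nonempty trace is $f$. Hence $q,f,A$ are unique, and (4) is easily tested. If the procedure stops in line 3, there is no cover $Q<P$ by Lemma 4.2.

In line 4, the set $U=A\cap U_f(\{q\})$ is nested by Lemma 3.1, and has an automaton of polynomial size. By Lemma 2.3, $P_R\le P_{R'}$ if and only if $Z(R)\subseteq Z(R')$. This gives (F1), and $(\top,\top)$ is feasible. If a literal $m$ met $U$ but missed $Z(R)$ for a feasible $R$, then $\{q,(f,A\setminus m)\}$ would be a cover below $P$ with at most two patterns. Lemma 4.2 excludes this, so (F2) holds.

Let $R$ be the pair found. A reduced cover $Q<P_R$ satisfies $Q<P$. By Lemma 4.2 it is $\{q,(f,B_1),(f,B_2)\}$ with the same $q$ and $f$. Then $Q\equiv P_{(B_1,B_2)}$, contradicting the minimality of $Z(R)$.

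Thus the output is minimal with respect to $\le$. By Theorem 2.2(a) its language is minimal. □

**Lemma 4.4.** For $k=1$ and $\sharp\Sigma\le2$, the MINL problem is solvable in polynomial time.

*Proof.* For $\Sigma=\{a\}$, let $a^l$ be the shortest string of $S$. Output $a^l$ if $S=\{a^l\}$, and $a^ly$ otherwise.

For $\sharp\Sigma=2$, run lines 1 and 2 with normal neighbours only. Let $p=(f,A)$ be the result, and suppose $S\subseteq L(q)\subsetneq L(p)$ with $q=(e,B)$ normal. By Theorem 2.2(b), $q<p$. If $e\ne f$, Lemma 2.3(ii) gives a neighbour $(f',\top)$ of larger rank. It is normal and has smaller potential, a contradiction.

So $e=f$ and $B\subsetneq A$. It suffices to find a normal $(f,A')$ with $B\subseteq A'\subsetneq A$ that fixes at most two further coordinates, as this is a neighbour of smaller potential.

Fix one further coordinate as in $B$. If the result is not normal, we have erased a variable between two blocks $c^i$ and $d^j$, creating a weak block between two variables. Since $q$ is normal, $q$ also erases one of those two variables, say the right one. Erase it too. The result is normal unless the next block is a power of $d$. In that case, erasing only the second variable gives a normal pattern. □

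### 4.3 Unions of four or more patterns.

Let $k\ge4$ and let $a,b,c_1,c_2,c_3,c_4$ be distinct constants. A *monotone program* is a sequence of nondecreasing maps $\varphi_1,\ldots,\varphi_n$ from $\{0,\ldots,2M+1\}$ to $\{0,\ldots,M\}$. On input $x\in\{0,1\}^n$ it passes through the states $s_0=0$ and $s_i=\varphi_i(2s_{i-1}+x_i)$, and accepts if $s_n>0$. The bitwise complement of $x$ is $\bar x$.

Let $M=2^h$ and $n=2h+\nu$. We read $x\in\{0,1\}^n$ as a triple $(j,w,j')$ with $w\in\{0,1\}^\nu$. The $h$-bit number $j$ has its most significant bit first, and $j'$ has its least significant bit first.

**Lemma 4.5.** Let $d_0,\ldots,d_{M-1}\in\{0,1\}^\nu$ and $x^j=(j,d_j,M-1-j)$. We can construct in polynomial time monotone programs $\Pi_1,\Pi_2$ such that $\Pi_1$ rejects $x$ and $\Pi_2$ rejects $\bar x$ exactly when $x$ is one of the $x^j$.

*Proof.* The program $\Pi_1$ first reads $j$ into its state. While reading $w$, it raises a state $s<M$ by one if the current bit is 1 and the corresponding bit of $d_s$ is 0. Otherwise it keeps the state. It thus reaches a state $s\ge j$, with equality exactly when $w\le d_j$ coordinatewise. On each remaining bit $x_i$ it moves from its current state $t$ to $\lfloor(t+x_i)/2\rfloor$, so it ends in $\lfloor(s+j')/M\rfloor$. All these moves are given by nondecreasing maps.

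Rejection therefore implies $j+j'\le M-1$. When $j+j'=M-1$, it is equivalent to $w\le d_j$. Let $\Pi_2$ be the same program for the table $d'_j=\overline{d_{M-1-j}}$. Rejection of $\bar x$ implies $j+j'\ge M-1$, and in the case of equality it is equivalent to $w\ge d_j$. □

**Lemma 4.6.** From monotone programs $\Pi_1,\Pi_2$ we can construct in polynomial time strings $w_0,\ldots,w_n\in\{a,b\}^+$ and patterns $p_1,p_2$ over $\{a,b\}$ without erasing variables, such that for $u(x)=w_0\diamond^{x_1}w_1\cdots\diamond^{x_n}w_n$:

(i) $u(x)\in\hat L(p_1)$ if and only if $\Pi_1$ accepts $x$, and $u(x)\in\hat L(p_2)$ if and only if $\Pi_2$ accepts $\bar x$;

(ii) $p_1$, $p_2$ and $u(x)$ have the form $a^k\cdots a^k$;

(iii) $p_1\not\le p_2$ and $p_2\not\le p_1$, and their frames are distinct and have smaller rank than $f=w_0\cdots w_n$.

*Proof.* A *token* is a string $ba^tb$ with $t\ge1$. Let $G=bab$. Each of the two patterns receives *private* tokens $\omega$ and $\alpha_{i,s},\beta_{i,s},\gamma_{i,s}$ for $1\le i\le n$ and $0\le s\le M$. They differ from one another, from $G$, and from those of the other pattern.

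The *list* of $p_1$ consists of the groups

$$\alpha_{i,s},\ G,\ G,\ \beta_{i,s},\ \gamma_{i,s}$$

in lexicographic order of $(i,s)$, followed by $\omega$. The list of $p_2$ has the single entry $GG$ in place of $G,G$. Each pattern consists of $a^k$, the entries of its list, and $a^k$, separated by single nonerasing variables.

The string $u(x)$ consists of $a^k$, a sequence of *items*, and $a^k$, separated by extra $b$'s. An item is a token, the string $GG$, or a *site* $G\diamond^{x_i}G$. List entries occur in $u(x)$ only within items. We match leftmost occurrences, so that after each item a pattern *awaits* some entry of its list or has finished it.

The items come in $n$ stages. Before stage $i$, each pattern will await its $\alpha_{i,s}$, where $s$ is the current state of its program. Stage $i$ begins with the following items, in order:

1. all tokens $\alpha_{i,s}$ of both patterns;
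2. the site $G\diamond^{x_i}G$;
3. all tokens $\beta_{i,s}$ of both patterns;
4. the item $GG$.

At the site, $p_1$ passes both entries $G$ if $x_i=1$. It passes only one if $x_i=0$, since a nonerasing variable separates them. The pattern $p_2$ passes $GG$ exactly when $x_i=0$. So after the fourth part, a pattern awaits $\gamma_{i,s}$ if its program reads 1, and $\beta_{i,s}$ if it reads 0. Give these entries the numbers $2s+1$ and $2s$.

For $i<n$, the *target* of number $v$ is $\alpha_{i+1,\varphi_i(v)}$. For $i=n$, it is $\omega$ if $\varphi_n(v)=0$ and the end of the list otherwise. For $v=2M+1,\ldots,0$ in turn, append as items the segment of the list from entry $v$ up to but excluding its target. Do this first for $p_1$ and then for $p_2$.

A pattern awaiting entry $v$ ignores the segments for larger numbers, which do not contain that entry. Its own segment takes it to its target. Later segments do not contain this target, because $\varphi_i$ is nondecreasing. The segments of the other pattern contain none of its private tokens. This completes the stage and proves (i).

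Statement (ii) is clear. For (iii), each pattern has a token that the other lacks, and we may lengthen the last separator of $u(x)$ until $f$ is longer than both patterns. □

We reduce from Set Splitting, which is NP-complete[5]. Given nonempty sets $E_1,\ldots,E_\mu\subseteq\{1,\ldots,\nu\}$, it asks for a 2-colouring of $\{1,\ldots,\nu\}$ with no $E_i$ monochromatic. Its translation into separation by two cubes is due to Pitt and Valiant[9]. Here there are no negative examples, and $p_1,p_2$ serve to make minimality enforce the separation.

**Lemma 4.7.** For $k\ge4$ and $\sharp\Sigma\ge6$, a polynomial time solution of the MINL problem implies P = NP.

*Proof.* Assume $\mu\ge1$ and $\nu\ge2$. Let $M=2^h$ be the least power of two above $4(\mu+\nu)$. Group the indices into pairs $\{j,M-1-j\}$, and give both members of a pair the same vector $d_j$. The characteristic vectors of $E_1,\ldots,E_\mu$ go to $\mu$ pairs, whose points $x^j$ are called *negative*. The other pairs receive unit vectors, each unit vector at least once, and their points are *positive*. More than $M/2$ points are positive.

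*Claim.* A splitting exists if and only if the union of two cubes $C_1,C_2$ contains all positive points and no negative point.

Given a splitting, let $C_\lambda$ fix to 0 the middle coordinates whose colour is not $\lambda$.

Conversely, let $C_1,C_2$ be given, and suppose that $C_1$ fixes one of the $2h$ outer coordinates. The two points of a pair differ in all outer coordinates, so $C_2$ contains a point of each positive pair. Hence $C_2$ fixes no middle coordinate, and $\{j\mid x^j\in C_2\}$ is a subcube of $\{0,1\}^h$ with more than $M/4$ elements. This subcube fixes at most one bit, so it meets every negative pair, a contradiction.

Thus neither cube fixes an outer coordinate. Colour $v$ by some $\lambda$ such that $C_\lambda$ allows the $v$-th unit vector in the middle. If $E_i$ had only the colour $\lambda$, then $C_\lambda$ would allow its characteristic vector. This proves the Claim.

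Apply Lemmas 4.5 and 4.6. Then $u(x)\notin\hat L(\{p_1,p_2\})$ exactly when $x$ is some $x^j$. Let $D$ consist of the strings $u(x^j)$ for positive $x^j$, together with the two strings obtained from $p_1$ and $p_2$ by writing $\diamond$ for every variable. The sample $S$ consists of

- the strings $a^i$ with $1\le i\le k-4$;
- for each $v\in D$ and each $c\in\{a,c_1,c_2,c_3,c_4\}$, the string obtained from $v$ by replacing every $\diamond$ by $c$.

*Every cover $P$ satisfies $D\subseteq\hat L(P)$.* If a pattern with a variable generates one of the $a^i$, it generates all of $a^k\Gamma^*a^k$, which contains $D$. Otherwise $k-4$ patterns of $P$ are the constant strings $a^i$, and at most four remain. For $v\in D$, one of these generates two of the five strings made from $v$. One of the two strings uses some $c_t$ that is absent from the other. So $c_t$ does not occur in the pattern, and the pattern generates $v$.

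Let $P$ be a solution of MINL for $S$. We accept if $P$ has at most two patterns with frame $f$, and these patterns generate $u(x^j)$ exactly for the positive $x^j$. For a pattern $p$ with frame $f$, the set $\{x\mid u(x)\in\hat L(p)\}$ is a cube or empty. So by the Claim, acceptance implies that a splitting exists.

Conversely, suppose that a splitting exists, and take $C_1,C_2$ from the Claim. Let $q_\lambda$ have frame $f$, with the cube that is $C_\lambda$ on the sites and fixes all other slots to 0. Then

$$Q=\{a^i\mid1\le i\le k-4\}\cup\{p_1,p_2,q_1,q_2\}$$

is a cover. For $x\in C_1\cup C_2$, the string $u(x)$ lies in $D$ or in $\hat L(\{p_1,p_2\})$. Since $D\subseteq\hat L(P)$, Lemma 2.3(i) gives $Q\le P$. By minimality, $L(Q)=L(P)$. As $c_1$ does not occur in $Q$, replacing $\diamond$ by $c_1$ shows that $P\le Q$ too.

By Corollary 2.4, $P$ and $Q$ have the same traces. By Lemma 4.6(iii), the traces on the $k-2$ distinct frames of $p_1$, $p_2$ and the $a^i$ are nonempty. So $P$ has at most two patterns with frame $f$. For positive $x^j$, the string $u(x^j)$ corresponds to a point of $T_f(Q)=T_f(P)$, so one of these patterns generates it. For negative $x^j$, it is not in $\hat L(Q)=\hat L(P)$. Hence we accept. □

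Lemmas 4.1, 4.3, 4.4 and 4.7 together give the main theorem.

**Theorem 4.8.** (i) $\mathcal{RPL}^1$ is polynomial time inferable from positive examples over every finite alphabet.

(ii) For $k=2,3$ and $\sharp\Sigma\ge2k+1$, the class $\mathcal{RPL}^k$ is polynomial time inferable from positive examples.

(iii) For $k\ge4$ and $\sharp\Sigma\ge6$, it is not polynomial time inferable from positive examples unless P = NP.

In particular, if $\sharp\Sigma\ge7$ and P ≠ NP, then $\mathcal{RPL}^k$ is polynomial time inferable if and only if $k\le3$.
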